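# One Peak Can Make Dominance Undecidable in Acyclic Numerical CP-Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

More-or-less CP-nets show that large ordinal domains need not make dominance testing harder, provided that each variable is monotone and has one break point. We ask how far exact reasoning extends to peaked preferences, in acyclic CP-nets with real-valued variables and piecewise-linear tables. Dominance is decidable if every non-monotone variable has finitely many distinct rankings and finitely many break points. Neither condition can be dropped, even at a single variable. In particular, dominance is undecidable in one fixed net consisting of 17 "less is better" roots and a common child, whose ideal value is a continuous piecewise-linear function of the roots. No computable choice of resolution makes a discretization of this net exact. The same holds if the child's peak is replaced by any non-monotone continuous piecewise-linear profile without flat pieces. Over finite integer ranges written in binary, dominance is PSPACE-complete for a fixed net with twelve variables, only one of which is peaked.

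## 1 Introduction

Many choices involve quantities. A traveler wants a low fare and a short journey, but she does not want to leave as early or as late as possible. She has an ideal departure time, and it depends on the rest of the trip. CP-nets [2] express such conditional preferences one attribute at a time. Their hardest basic task is *dominance testing*: deciding whether the stated preferences force one outcome to be better than another.

A numerical attribute can be put into a CP-net by discretizing it. A coarse grid loses comparisons, however, and a fine grid enlarges the search. Yaman and desJardins [15] avoided this *resolution problem* for their *more-or-less CP-nets*. In these nets every variable is monotone, and its children see only which side of a break point it lies on. Two representative values per variable then suffice for any query. They proposed extending the approach to peaks, to several break points, and to nets that mix different types of variables.

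This paper shows when such an extension is possible in principle. We consider acyclic nets with real-valued variables and piecewise-linear tables. Call a variable *coarse* if (i) its table has finitely many distinct rows, and (ii) its children see it through finitely many break points. We prove the following.

- Dominance is decidable when every variable is monotone or coarse (Theorem 1). The monotone variables may be read exactly, as in "price plus shipping exceeds 50."
- One non-monotone variable violating (i) makes dominance undecidable. This happens in a fixed polytree of depth one, with bounded domains and continuous tables (Theorem 2).
- One non-monotone variable violating (ii) also makes dominance undecidable, even if it has only two rows (Theorem 3). This construction uses unbounded domains and discontinuous tables.
- With twelve variables and one peak, dominance is PSPACE-hard within the decidable class, and PSPACE-complete over finite integer ranges written in binary (Theorem 4).

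Theorem 2 is the main result. Its roots never reverse direction and are not influenced by anything, and its only other variable simply prefers to be near an ideal point. Yet no algorithm can compute representative values for it.

Sections 2 and 3 give the definitions, and Section 4 proves decidability. Sections 5 and 6 prove the lower bounds. We then discuss related work and open questions.

## 2 Background on CP-Nets

A subset of $\mathbb R^k$ is *semilinear* if it is defined by a Boolean combination of linear inequalities with rational coefficients. A function is semilinear if its graph is. Such a function is piecewise linear, but need not be continuous. Linear real arithmetic has effective quantifier elimination [5]. Thus a set defined from semilinear sets by a first-order formula is effectively semilinear. Every nonempty semilinear set contains a rational point.

**Definition 1 (Numerical CP-net)** *A numerical CP-net $N$ is a directed acyclic graph over finitely many variables. Each variable $X$ has a semilinear domain $Dom(X)\subseteq\mathbb R$ and a semilinear function $u_X(x,a)$, where $x\in Dom(X)$ and $a$ assigns values to the parents of $X$. The functions $u_X(\cdot,a)$ are the rows of $X$.*

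Only the order induced by a row matters. Every finite acyclic CP-net with strictly ordered rows can be written in this form.

An *outcome* assigns a value to every variable. An *improving flip* changes one variable so that its current row strictly increases. A *flipping sequence* is a finite sequence of improving flips. Tied values are left uncompared. The undecidability proofs below remain valid if ties are broken in any way.

**Definition 2 (Dominance)** *A total order on outcomes satisfies $N$ if every improving flip moves upward in it. We write $N\models o'\succ o$ if $o'$ is above $o$ in every order satisfying $N$.*

No nonempty flipping sequence returns to its start, because the topologically first variable that moves does so under a constant row. Reachability is therefore a strict partial order, and so it is the intersection of its linear extensions. As in the finite case [2], for $o\ne o'$ we have $N\models o'\succ o$ exactly when a flipping sequence leads from $o$ to $o'$.

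A *dominance query* consists of two distinct rational outcomes. The existence of a flipping sequence of a given length is a first-order statement, so dominance is recursively enumerable (r.e.).

## 3 Hybrid CP-Nets

Suppose the traveler prefers lower fares and lower baggage fees. Her ideal departure is at noon if their sum is at most 200, and at 9 am otherwise. She prefers a taxi if she leaves before 8 am or after 8 pm, and a bus otherwise. Fare and fee are monotone, but no break points describe their joint effect. Departure time is peaked, but it has only two rows and two break points. The following definitions cover both kinds of variable.

**Definition 3 (Monotone and Coarse Variables)** *A variable $X$ is monotone if each of its rows is strictly increasing or strictly decreasing. It is coarse if it is given with*

- *a finite list of semilinear functions that contains all its rows, and*
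- *a partition of $Dom(X)$ into finitely many semilinear categories, such that changing $X$ within a category changes no row of any child.*

**Definition 4 (Hybrid CP-net)** *A numerical CP-net is hybrid if each of its variables is monotone or coarse.*

The variables of a more-or-less CP-net are both monotone and coarse. In a hybrid net, each variable needs only one of the two properties.

## 4 Reasoning with Hybrid CP-Nets

Once a peak is allowed, no constant number of representative values is enough.

**Example 1** *Let $X,Y\in[0,1]$ be "more is better" roots. Their child $C\in\mathbb R$ has row $-|C|$ if $X\le Y$, and row $-|C-1|$ otherwise. The roots can overtake each other any number of times. Each time, $C$ can jump across the new peak and gain almost one unit of distance from $1/2$. Hence $(1,1,t)$ dominates $(0,0,0)$ for every $t$. No flip gains a full unit, so for $t>1$ the variable $C$ must visit more than $t-1$ different values.*

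We will nevertheless compute a bound on the number of flips for each query. The first step describes what a variable can do when it has unlimited access to some of its rows.

**Lemma 1** *Let $\Gamma=\{u_1,\dots,u_r\}$ be semilinear functions on a semilinear subset of $\mathbb R$. Write $x\to y$ if $u_j(x)<u_j(y)$ for some $j$. The reflexive transitive closure $R_\Gamma^*$ of $\to$ is effectively semilinear.*

Proof: For $t\in(\mathbb R\cup\{-\infty\})^r$, put
$$W(x,t)=\{x\}\cup\{y: u_j(y)>t_j\text{ for some }j\}.$$
Let $W$ be the set reachable from $x$, and take $t_j=\inf_W u_j$. If $u_j(y)>t_j$, then some point of $W$ flips to $y$, so $y\in W$. Conversely, each $y\in W\setminus\{x\}$ is reached from a point of $W$ under some $u_j$, so $u_j(y)>t_j$. Hence $W=W(x,t)$.

It follows that $y$ is reachable from $x$ if and only if $y$ lies in every set $W(x,t)$ that is closed under $\to$. This is a first-order condition. ∎

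**Definition 5 (Schedule)** *A schedule for a coarse variable is a word whose letters are its rows and its categories. A row $u$ denotes the relation $R_u=\{(x,y): x=y\text{ or }u(x)<u(y)\}$. A category $I$ denotes $R_I=\{(x,x):x\in I\}$. A schedule is feasible from $a$ to $b$ if $(a,b)$ lies in the composition of the relations of its letters.*

A row letter is an opportunity to flip, and a category letter is an obligation to be in that category. Inserting row letters preserves feasibility.

**Lemma 2** *Given a coarse variable, rational values $a,b$ and an integer $k$, one can compute an integer $M$ with the following property. Every schedule that is feasible from $a$ to $b$ and has at most $k$ category letters can be reduced, by deleting row letters, to a feasible schedule with at most $M$ row letters.*

Proof: Throughout the proof, schedules have at most $k$ category letters.

We first show how to decide whether a regular language of such schedules contains a feasible one. Take a finite automaton for it in which every state lies on an accepting run. No category letter labels an edge inside a strongly connected component, since that letter could be repeated more than $k$ times. An accepting run visits components $S_0,\dots,S_t$, joined by edges with letters $e_1,\dots,e_t$. There are finitely many such itineraries.

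Let $\Gamma_i$ be the set of letters inside $S_i$. The union of the relations of the words with a given itinerary is
$$R^*_{\Gamma_0}R_{e_1}R^*_{\Gamma_1}\cdots R_{e_t}R^*_{\Gamma_t}.$$
One inclusion is immediate. For the other, every word over $\Gamma_i$ is a subsequence of the label of a walk between any two prescribed states of $S_i$, and extra row letters do no harm. By Lemma 1, we can test whether $(a,b)$ lies in this relation.

Now run Algorithm 1. Its output has the required property by construction, so it remains to prove termination. Higman's lemma [10] says that any set of words over a finite alphabet has finitely many minimal elements in the subsequence order. For each $j\le k$, apply it to the feasible schedules with exactly $j$ category letters. Within this set, passing to a subsequence deletes only row letters. The algorithm therefore stops once $\mathcal B$ contains all these minimal elements. ∎

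---

**Algorithm 1** flipBound$(X,a,b,k)$

**for** $M=0,1,2,\dots$ **do**

1. Let $\mathcal B$ be the finite set of feasible schedules with at most $M$ row letters.
2. Let $\mathcal L$ be the regular language of schedules that cannot be obtained from a member of $\mathcal B$ by inserting row letters.
3. If $\mathcal L$ contains no feasible schedule, **return** $M$.

---

**Theorem 1** *Dominance is decidable for hybrid CP-nets.*

Proof: Fix a query $(o,o')$ and a topological order $X_1,\dots,X_n$. We compute numbers $k_{n+1}=0,k_n,\dots,k_1$ with the following property: if a flipping sequence from $o$ to $o'$ exists, then one exists in which $X_i,\dots,X_n$ flip at most $k_i$ times in total.

Take a sequence that meets the bound $k_{i+1}$. Call its flips of $X_{i+1},\dots,X_n$ *checkpoints*. We modify only the flips of $X_i$. This does not affect the flips of earlier variables, nor the row of $X_i$ in force at any position.

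Suppose $X_i$ is monotone. The checkpoints cut the sequence into at most $k_{i+1}+1$ segments. If $X_i$ has the same value at both ends of a segment, delete its flips there. Otherwise, some flip in the segment goes in the direction of the net change. Make the whole change at that position and delete the other flips. The values at the checkpoints are preserved, so we can take $k_i=2k_{i+1}+1$.

Suppose $X_i$ is coarse. Record, in order, the row used at each of its flips and its category at each checkpoint. This schedule is feasible from $o(X_i)$ to $o'(X_i)$. Shorten it by Lemma 2 with $k=k_{i+1}$, and move $X_i$ at the surviving positions according to a witness of feasibility. Its categories at the checkpoints are preserved, so the flips there remain improving. We can take $k_i=k_{i+1}+M$.

Finally, test whether a flipping sequence of length at most $k_1$ exists. ∎

## 5 Peaks That Move

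In Example 1 the peak has two possible positions. We now let it depend continuously on the parents.

**Definition 6 (Shape)** *A shape is a continuous semilinear function $u:\mathbb R\to\mathbb R$ that is constant on no nondegenerate interval. A variable $C$ has shape $u$ if its rows are $u(C-g(a))$, where $g$ is a continuous semilinear function of the parent values $a$.*

For $u(t)=-|t|$, this says that values closer to $g(a)$ are better. By jumping to the far side of the peak before each of its movements, $C$ can accumulate a distance almost equal to the total movement of the peak. This leads to the following quantity.

**Definition 7 (Descent and Variation)** *A descent is a finite sequence $x^0,\dots,x^n$ in $[0,1]^k$ in which each step lowers one coordinate. The variation of a function $f$ along it is $\sum_j|f(x^{j+1})-f(x^j)|$.*

We will construct $f$ so that a descent of large variation must simulate a counter machine. Such a machine has instructions $1,\dots,L$. Instruction $L$ means "halt" and leaves the configuration unchanged. Every other instruction either increments a counter and jumps, or branches on whether a counter is zero and decrements it if it is not. Fix a two-counter machine for which halting from the configuration $(1,c,0)$, given $c$, is r.e.-complete [13].

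Below, $\|\cdot\|$ is the $\ell_1$ norm, and inequalities between vectors are coordinatewise.

**Lemma 3** *There are semilinear maps $F:\mathbb R^3\to\mathbb R^3$ and $h:\mathbb R^3\to[0,\infty)$, both 1-Lipschitz and zero at the origin, with the following property. From $c$ one can compute $y_0\in\mathbb Q^3$ with $\|y_0\|\le1/4$ such that the orbit $y_{n+1}=F(y_n)$ satisfies $0<y_{n+1}\le y_n/2$, and $h(y_n)>0$ exactly when the machine has halted within $n$ steps.*

Proof: Encode the configuration $(\ell,c_1,c_2)$ at scale $s>0$ by
$$(s,v,w)=s\,(1,\;2\ell+2^{-c_1},\;2^{-c_2}).$$
A *case* $b$ specifies the instruction and which counters are zero. In case $b$, the point $(v/s,w/s)$ lies in the box $(2\ell+I)\times J$. Here each of $I,J$ is $\{1\}$ for a zero counter and $[0,1/2]$ otherwise. Distinct boxes are at least $1/2$ apart in some coordinate. Write the box as $[v^-,v^+]\times[w^-,w^+]$ and put
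$$\pi_b(s,v,w)=\max\{0,\;v^-s-v,\;v-v^+s,\;w^-s-w,\;w-w^+s\}.$$
On a code of scale $s$, this is zero for the correct case and at least $s/2$ for every other case.

In each case, one machine step at fixed scale is a linear map $T_b$. For instance, incrementing the first counter and jumping to $\ell'$ replaces $v$ by $2\ell's+(v-2\ell s)/2$. On codes, every coordinate of every $T_b$ is at most a constant times $s$. For a large enough integer $\kappa$, the coordinatewise maximum
$$T(y)=\max_b\bigl(T_b(y)-\kappa\,\pi_b(y)(1,1,1)\bigr)$$
therefore sends each code to the next code at the same scale.

The map $T$ is Lipschitz and fixes the origin. On codes, it multiplies each coordinate by a positive factor of at most $L+1$. Take $F=\lambda T$ for a small enough rational $\lambda>0$, and take $h(s,v,w)=\max\{0,v-2Ls\}/(2L)$. Let $y_0$ encode $(1,c,0)$ at a small enough rational scale. ∎

We now define $f$. It has 17 arguments $x_1,x_1',\dots,x_8,x_8',q$. Put $z_i=x_i+x_i'$ and write
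$$z=(A,B,P,Q),\qquad A,B\in\mathbb R^3,\qquad p=P-Q.$$
The registers $A$ and $B$ will hold consecutive points of the orbit, and the sign of $p$ will say which register may be overwritten. Each coordinate $z_i$ has a *gate* $\gamma_i$:

| Coordinate $z_i$ | Gate $\gamma_i$ |
|---|---|
| a coordinate of $A$ | $-p-\lVert B\rVert$ |
| a coordinate of $B$ | $p-\lVert A\rVert$ |
| $P$ | $\max\{p,\;-p-\lVert B-F(A)\rVert\}$ |
| $Q$ | $\max\{-p,\;p-\lVert A-F(B)\rVert\}$ |

The table is symmetric under exchanging $(A,P)$ with $(B,Q)$. Let $H=\min\{h(A),h(B)\}$, and define
$$f=\max\Bigl\{0,\ \ \min\{q,\;H/4-q\},\ \ \max_{1\le i\le 8}\min\{|x_i-x_i'|,\;\gamma_i/2\}\Bigr\}.\tag{1}$$
The gates and $H$ are 1-Lipschitz in each coordinate of $z$. Hence $f$ is semilinear and 1-Lipschitz in each of its arguments. It does not depend on $c$.

The idea is as follows. While $\gamma_i>0$, lowering $x_i$ and $x_i'$ in small alternating steps earns variation at rate 1. While $\gamma_i\le0$, the rate is at most $1/2$. The term containing $q$ pays a bonus for reaching a halting code. Nothing prevents the arguments from moving illegally, so we must show that faking a halting code always costs more than the bonus.

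Let $z^0=(y_0,y_1,1,1)$ and $\theta=\|z^0\|<3$. Let $x^0$ be the point with $x_i=x_i'=z^0_i/2$ and $q=1$. Then $f(x^0)=f(0)=0$.

**Lemma 4** *If the machine halts on $c$, some descent from $x^0$ to $0$ has variation greater than $\theta$.*

Proof: We first describe an infinite route for $z$. Put $d_n=2\|y_{n+1}\|$ for $n\ge1$, and $d_0=1-\sum_{n\ge1}d_n\ge3/4$. Then $\sum_n d_n=1$, and $d_n>\|y_{n+1}\|$ for every $n$.

An even-numbered round $n$ starts with $p=0$ and $(A,B)=(y_n,y_{n+1})$. It consists of these moves:

1. Lower $P$ by $d_n$. Since $B=F(A)$, its gate is $-p$.
2. Lower the coordinates of $A$, one at a time, to those of $y_{n+2}$. Their gate is $d_n-\|y_{n+1}\|$.
3. Lower $Q$ by $d_n$. Its gate is $-p$.

Odd-numbered rounds are the same with $(A,P)$ and $(B,Q)$ exchanged. In the interior of every move, the gate of the moving coordinate is positive. The route converges to $0$ and has total length $\theta$.

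Suppose that $q\in\{0,1\}$ and that $x_j=x_j'$ for all $j$. Then $f=0$. We claim that a move of $z_i$ can be performed with variation arbitrarily close to its length, ending again with $x_i=x_i'$. Remove two short end segments from the move. On the remaining closed segment, $\gamma_i\ge2\tau$ for some $\tau>0$. Traverse it by repeatedly lowering $x_i$ by some $\tau'\le\tau$, and then lowering $x_i'$ by $\tau'$. Each repetition takes $f$ from $0$ to $\tau'$ and back, so it earns $2\tau'$ while lowering $z_i$ by $2\tau'$. Traverse each end segment by lowering $x_i$ and $x_i'$ by equal amounts. This proves the claim.

Since the machine halts, some round starts with $H=\eta>0$. At that moment, lower $q$ from $1$ to $\eta/8$ and then to $0$. This earns an extra $\eta/4$. Follow the route for enough rounds, and accurately enough, that its moves earn more than $\theta-\eta/4$. Then lower all remaining arguments to $0$. ∎

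**Lemma 5** *If the machine does not halt on $c$, every descent from $x^0$ to $0$ has variation less than $\theta$.*

Proof: Let $D(y)$ be the $\ell_1$ distance from $y$ to $\Omega=\{0,y_0,y_1,\dots\}$. We have $F(\Omega)\subseteq\Omega$, and $h$ vanishes on $\Omega$. Since $F$ and $h$ are 1-Lipschitz,
$$h(y)\le D(y)\le\|y\|,\qquad D(B)\le D(A)+\|B-F(A)\|.\tag{2}$$
Define the potential
$$\Psi(z)=\min\bigl\{D(A)+\max\{-p,0\},\ \ D(B)+\max\{p,0\}\bigr\}.$$
It is 1-Lipschitz in each coordinate, $\Psi(z^0)=0$, and $H\le\Psi$ by (2).

*We claim that $\Psi$ does not increase when $z_i$ is lowered along a segment in whose interior $\gamma_i>0$.* By continuity it suffices to consider the interior. By symmetry there are two cases.

- If $z_i$ is a coordinate of $B$, then $p>\|A\|\ge D(A)$. Thus $\Psi=D(A)$, which is constant.
- If $z_i=P$, then $p$ is decreasing. The gate vanishes at $p=0$, so $p$ has constant sign. If $p>0$, neither term of $\Psi$ increases. If $p<0$, then $-p>\|B-F(A)\|$. By (2), $\Psi=D(B)$, which is constant.

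Now take a descent from $x^0$ to $0$. We classify its steps that change $z$ as good or bad.

Call the first such step *bad*. Before it, $H=0$ and all gates are at most $0$, so $f=0$. If the step has length $t$, then afterwards $H$ and all gates are at most $t$, so $0\le f\le t/2$.

Subdivide every other step that changes $z$ into finitely many steps of two kinds. On a *good* step, the gate of the moving coordinate is positive throughout the interior. On a *bad* step, that gate is at most $0$ throughout. This is possible because the gates are continuous and piecewise linear. Subdivision cannot decrease the variation.

On one of these bad steps, the term of (1) belonging to the moving pair is at most $0$, so it can be omitted. All other terms are $\frac12$-Lipschitz in the moving argument. Thus every bad step earns at most half its length.

Let $e>0$ be the total length of the bad steps. The steps that change $z$ have total length $\theta$, so together they earn at most $\theta-e/2$.

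The potential rises only on bad steps, and by at most their length. Hence $H\le\Psi\le e$ throughout the descent. At every visited value of $z$, the function $f$ is therefore constant in $q$ for $q\ge e/4$. Since $q$ only decreases and $f$ is 1-Lipschitz in $q$, the steps that change $q$ earn at most $e/4$ in total. The variation is at most $\theta-e/4<\theta$. ∎

**Theorem 2** *For every non-monotone shape $u$, there is a fixed numerical CP-net whose dominance problem is r.e.-complete, and hence undecidable. It consists of 17 "less is better" roots with domain $[0,1]$ and one common child $C$ of shape $u$. The domain of $C$ can be $\mathbb R$ or a sufficiently large bounded interval.*

Proof: The shape has a corner at which its slope changes sign. We can therefore choose rationals $v_0$ and $\eta>0$ such that $v_0$ is attained on both an increasing and a decreasing piece, and the band $[v_0-\eta,v_0+\eta]$ contains no value that $u$ takes at a corner. A piece that attains one level in the band attains all of them. Among these pieces, let $\alpha>0$ be the largest slope and $-\beta<0$ the smallest.

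Choose a rational $\varepsilon>0$ such that $\sigma=\varepsilon(\alpha+\beta)/2$ satisfies $17\sigma<\eta$. The roots are the arguments $x$ of $f$, and the rows of $C$ are $u(C-\varepsilon f(x))$. Call this number the *satisfaction* of the outcome. Given $c$, form the query
$$o=(x^0,C_0),\qquad o'=(0,C_1),\qquad\text{where } u(C_0)=v_0,\quad u(C_1)=v_0-\sigma\theta.$$

The root flips of a sequence from $o$ to $o'$ form a descent from $x^0$ to $0$. For a step that changes $f$ by $\Delta$, define its *drop* to be $\varepsilon\alpha\Delta$ if $\Delta\ge0$, and $\varepsilon\beta|\Delta|$ otherwise. Since $f$ starts and ends at $0$, the drops of a descent with variation $V$ sum to $\sigma V$. Also $V\le17$, by the Lipschitz bound.

Suppose that $o'$ dominates $o$. Clip $u$ to the band. The clipped function has all its slopes in $[-\beta,\alpha]$, so a root flip lowers the clipped satisfaction by at most its drop. A flip of $C$ does not lower it. Thus $\sigma\theta\le\sigma V$, and the machine halts by Lemma 5.

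Conversely, suppose the machine halts. Lemma 4 gives a descent with $n$ steps and variation $V>\theta$. Choose $\zeta>0$ with $n\zeta<\sigma(V-\theta)$. Before each step, flip $C$ so that the satisfaction rises by $\zeta$. Place $C-\varepsilon f(x)$ on the piece of slope $\alpha$ if the coming change is $\Delta\ge0$, and on the piece of slope $-\beta$ otherwise. The step then lowers the satisfaction by exactly its drop, because all the levels involved lie between $v_0-\sigma V$ and $v_0+n\zeta$, inside the band. The final satisfaction is $v_0+n\zeta-\sigma V<u(C_1)$, so one more flip reaches $o'$.

All values of $C$ used here lie in a bounded set that does not depend on $c$. ∎

Theorems 1 and 2 together show that monotonicity is exactly what a moving shape needs.

**Corollary 1** *Fix a shape $u$. Dominance is decidable for the numerical CP-nets whose variables are each monotone or of shape $u$ if and only if $u$ is monotone.*

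The result also limits what finite CP-nets can do. Let $N$ be the net of Theorem 2 with bounded domains. Let $N_m$ be the finite net obtained by restricting all values to multiples of $1/m$.

**Corollary 2** *A query holds in $N$ if and only if it holds in some $N_m$. No computable function of the query bounds the least such $m$ for all true queries. Likewise, no algorithm can compute from each query finite sets of values that suffice for a flipping sequence whenever one exists.*

Proof: The flipping sequences of a given length form a semilinear set, so a true query has a rational witness. Either a computable bound or computable sets of values would reduce dominance to a finite search, contradicting Theorem 2. ∎

## 6 Peaks with Two Positions

The child in Theorem 2 has infinitely many rows. We now show that two rows suffice if another variable can read the peaked variable exactly. The peaked variable will count the steps of a simulation.

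Take a machine with $r$ counters and $L$ instructions, and put $m=r+2$ and $K=L+1$. For $a\in\mathbb R^m$, let $\mu(a)$ be the mean of its entries. Encode the configuration $(\ell,c_1,\dots,c_r)$ reached after $j$ steps by
$$a_j=jK(1,\dots,1)+\Bigl(\ell,\;c_1,\dots,c_r,\;-\ell-\sum_i c_i\Bigr).\tag{3}$$
Then $\mu(a_j)=jK$.

The *reading* of an arbitrary vector is obtained by first subtracting its mean from every entry. The instruction read is the member of $\{1,\dots,L\}$ nearest to the first entry, taking the smaller in a tie. Counter $i$ is read as zero if entry $i+1$ is below $1/2$, and as nonzero otherwise.

The displacement of the code in one machine step depends only on the reading. Let $G(a)$ be $a$ plus the displacement for its reading. Then $G$ is semilinear and $G(a_j)=a_{j+1}$. Every displacement has mean $K$ and entries at least $1$.

**Lemma 6** *Suppose that $v_0=a_0$, that $v_{j+1}\ge G(v_j)$ for $j<n$, and that $\mu(v_n)<nK+\frac1{2m}$. Then $v_n$ has the same reading as $a_n$.*

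Proof: Let $E_j=\sum_{i<j}(v_{i+1}-G(v_i))$. Then $0\le E_j\le E_n$ and $\mu(E_n)=\mu(v_n)-nK<\frac1{2m}$. All entries of $E_j$ therefore lie in $[0,1/2)$. Adding $E_j$ changes each centered entry by less than $1/2$, so $a_j+E_j$ has the reading of $a_j$. Induction on $j$ now gives $v_j=a_j+E_j$. ∎

The *counting net* has real variables $A\in\mathbb R^m$, $B\in\mathbb R^m$, $Y$ and $C$. Call an outcome *aligned* if $B=G(A)$ and $Y=\mu(A)+\mu(B)$. The preferences are as follows.

- For each coordinate of $A$ and $B$, more is better.
- For $Y$, more is better if $A=G(B)$, and less is better otherwise.
- The row of $C$ is $-|C|$ in aligned outcomes, and $-|C-K|$ in all others.

The initial outcome $o$ has $(A,B,Y,C)=(a_0,a_1,K,0)$. It is aligned.

**Lemma 7** *(a) If an aligned outcome is reachable from $o$, then for some $n$ it satisfies $|C|\le2nK$, and there are vectors $v_0=a_0,v_1,\dots,v_{2n}=A$ with $v_{j+1}\ge G(v_j)$.*

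*(b) For each $n$, an aligned outcome with $A=a_{2n}$ is reachable, with $C$ arbitrarily close to $2nK$.*

Proof: (a) Divide the aligned outcomes of the sequence into maximal consecutive blocks, numbered $0,\dots,n$. The peak changes $2n$ times. The distance from $C$ to the current peak starts at $0$, does not increase when $C$ flips, and increases by at most $K$ at each change. Hence $|C|\le2nK$ at the end.

Within block $k$, the registers have constant values $A_k,B_k$, since a flip of one coordinate would break $Y=\mu(A)+\mu(B)$. In particular, $A_0=a_0$.

Between blocks $k$ and $k+1$ there must be an outcome whose registers $A_k',B_k'$ satisfy $A_k'=G(B_k')$. Otherwise $Y$ could not increase there, while $\mu(A)+\mu(B)$ cannot decrease. The two quantities agree at both ends, so $A$, $B$ and $Y$ would be constant, and alignment would never have been lost.

Since the registers only increase, $B_k'\ge B_k=G(A_k)$ and $A_{k+1}\ge A_k'=G(B_k')$. Take $v_{2k}=A_k$ and $v_{2k+1}=B_k'$.

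(b) The case $n=0$ is $o$ itself. From the aligned outcome with $A=a_{2n}$, proceed as follows.

1. If $n>0$, flip $C$ across $0$ to a value near $-2nK$.
2. Raise $A$ to $a_{2n+2}$. The outcome is now unaligned, and $A=G(B)$.
3. Raise $Y$ to $\mu(a_{2n+2})+\mu(a_{2n+3})$.
4. Flip $C$ across $K$ to a value near $(2n+2)K$.
5. Raise $B$ to $a_{2n+3}$, which restores alignment.

The loss in each jump of $C$ can be made arbitrarily small. ∎

**Theorem 3** *There is a fixed numerical CP-net with twelve variables whose dominance problem is r.e.-complete. Eleven variables are monotone, and the remaining one has exactly two rows, both single-peaked.*

Proof: Use the two-counter machine of Section 5, so that $m=4$. Add two binary variables to the counting net. The root $S$ prefers $1$ to $0$. When $S=0$ the preferences above apply. When $S=1$, less is better for $A$, $B$ and $Y$. The leaf $Z$ prefers $1$ exactly when all of the following hold: $S=0$, the outcome is aligned, $A$ reads instruction $L$, and
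$$C>\mu(A)-\tfrac1{2m}.$$
Extend $o$ by $S=Z=0$. Let $o'$ differ from it only in having $S=Z=1$.

If the machine halts, Lemma 7(b) leads to an outcome where $Z$ can flip to $1$. Flip $Z$ and then $S$. Lower $A$, $B$ and $Y$ to their initial values. The outcome is now aligned, so $C$ can flip to $0$, reaching $o'$.

Conversely, consider the first flip of $Z$ in a sequence from $o$ to $o'$. Up to that point $S=0$, so Lemma 7(a) applies. It gives $\mu(A)<C+\frac1{2m}\le2nK+\frac1{2m}$. By Lemma 6, $a_{2n}$ reads instruction $L$, so the machine halts. ∎

Without $S$ and $Z$, the variable $C$ is a coarse leaf, so the counting net is hybrid. It can still check exponentially long computations.

**Theorem 4** *There is a fixed hybrid CP-net, with eleven monotone variables and one leaf with two single-peaked rows, for which dominance is PSPACE-hard. There is also a fixed net of this form for which dominance is PSPACE-complete when all domains are restricted to $\{-R,\dots,R\}$, with $R$ and the query written in binary.*

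Proof: There is a three-counter machine for which the following problem is PSPACE-hard: given $c$ and $n\ge1$ in binary, does the run from $(1,c,0,0)$ have configuration $(L,0,0,0)$ after $2n$ steps? To obtain it, take a polynomial-space Turing machine for a PSPACE-complete language. Store the two halves of its tape as numbers in two counters, and use the third for multiplication and division by constants [6]. The simulation takes at most $2^{\mathrm{poly}}$ steps. It empties the counters and halts on acceptance, and loops on rejection.

The counting net of this machine has $m=5$, and so has twelve variables. Let $a$ be the code (3) of $(L,0,0,0)$ at time $2n$. Let $o'$ be the aligned outcome with $A=a$ and $C=2nK-1$.

If $a=a_{2n}$, then Lemma 7(b) and a final flip of $C$ toward $0$ lead from $o$ to $o'$. Conversely, suppose $o'$ is reachable, and let $n'$ be given by Lemma 7(a). The bound on $C$ gives $n'\ge n$. The vectors $v_j$ give $2nK=\mu(a)\ge2n'K$. Thus $n'=n$, and every inequality $v_{j+1}\ge G(v_j)$ is an equality. Hence $a=a_{2n}$.

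For the integer version, move the two peaks to $-1/4$ and $K+1/4$. On integers, the rows still rank values by distance from $0$ and from $K$, now with ties broken away from the other peak. Lemma 7(a) holds as before, with distances measured from $0$ and $K$. The jumps in Lemma 7(b) become exact reflections, so that construction uses only integers. It stays within $R=(4n+2)K+L+c$, and the same reduction applies. Membership in PSPACE follows by guessing one flip at a time and applying Savitch's theorem. ∎

For comparison, a more-or-less net with a fixed number of variables has a search space of constant size, however large its domains are [15].

## 7 Related Work

Boutilier *et al.* [2] introduced flipping sequences. They gave polynomial algorithms for binary trees and polytrees, and proved NP-completeness for binary directed-path singly connected nets. Lukasiewicz and Malizia [12] obtained NP-hardness with indegree three. Goldsmith *et al.* [7] proved PSPACE-completeness for nets that may contain cycles. These results concern finite domains and a growing number of variables. Our lower bounds hold for fixed acyclic nets, and we know of no earlier undecidability result for dominance in acyclic CP-nets over numerical attributes.

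The closest work is that of Yaman and desJardins [15]. The monotone case in the proof of Theorem 1 adapts their idea of skipping intermediate flips. They also handle a fixed symmetric peak by taking the distance from it as the variable. Theorem 2 shows that no effective, dominance-preserving re-encoding into more-or-less nets can handle moving peaks in general. Algorithm 1 follows the method of Valk and Jantzen [14] for computing the basis of an upward-closed set, as generalized by Goubault-Larrecq [8]. Lemma 1 supplies the test that this method needs.

Undecidability is familiar in numerical planning [9] and in dynamical systems. Lemma 3 is a variant of the standard simulation of machines by piecewise-linear maps [11]. Fitting an unbounded computation into bounded time by shrinking its steps appears in the work of Asarin and Maler [1] and of Brihaye *et al.* [3]. The latter prove that time-bounded reachability is undecidable for hybrid automata with positive rates and diagonal constraints. In those models, guards or prescribed dynamics enforce the simulation. The roots in Theorem 2 have neither, and Lemma 5 enforces it through a single numerical inequality. Variation along monotone chains is a classical notion due to Arzelà; see [4].

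## 8 Conclusions and Future Work

Peaks, multiple break points and monotone numerical attributes can be combined without losing decidability, provided that each non-monotone variable is coarse. Dropping either part of coarseness at one variable makes dominance undecidable. For a moving peak this happens even in a polytree of depth one with bounded domains, where no computable resolution preserves all comparisons.

Three questions remain. The peaked variable in Theorem 2 has 17 parents, and we do not know whether dominance is decidable when every variable has only one or two. The bound in Theorem 1 comes from Higman's lemma, so the exact complexity of hybrid nets is open beyond PSPACE-hardness. Finally, it would be useful to find conditions on a moving peak that restore efficient testing and can be checked during elicitation.
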